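\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}

\title{\bf The Smoothness Threshold for Root-$n$ Estimation When the Valid Instruments Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactions among $K$ independent binary instruments can identify a constant causal effect when at least $\gamma$ instruments are valid and their identities are unknown. We determine how rough the effects of $d$ baseline covariates can be before root-$n$ estimation becomes impossible. We assume that $K$ is fixed, the data are bounded, the covariate density is bounded above and below, and the instruments are independent given the covariates. The instrument propensities and the residual outcome regression are $s$-H\"older, and a known family of interactions is relevant by at least a small fixed margin at every covariate value. For every such family we compute a number $u^*$ such that root-$n$ estimation is possible if $s>u^*d$ and impossible if $s<u^*d$. Suppose that the family consists of the interactions of order at most $q$, where $2\le q\le\gamma\le K/2$. If the valid set is known, then $u^*=1/(2q+2)$. If it is unknown, then $u^*$ is strictly larger: it is $(\sqrt{17}-3)/8$ for $q=4$, and its ratio to $1/(2q+2)$ tends to $1+\log 2$ as $q$ grows. The lower bound hides a direct effect behind a cascade of covariate scales. It is matched by an estimator that compares candidate valid sets in pairs at every scale.
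\end{abstract}

\section{Introduction}

In Mendelian randomization, genetic variants serve as instrumental variables for an exposure whose effect on an outcome is confounded. Two complications are routine. Some variants act on the outcome through other pathways, and the analyst cannot say which. The remaining variants are often credible instruments only after adjustment for covariates such as ancestry.

The first complication has a large literature, reviewed by Kang et al.\ (2024). In linear models it can be handled by the majority rule (Kang et al., 2016) or the plurality rule (Guo et al., 2018). Other methods exploit nonlinearity of the exposure model and restrict the form of the direct effects (Zhang et al., 2025; Guo et al., 2026).

Our starting point is the work of Sun, Liu and Tchetgen Tchetgen (2023). They let the invalid instruments act on the outcome in an arbitrary way and assume that at least $\gamma$ of the $K$ candidates are valid. For independent instruments, a centered product of more than $K-\gamma$ instruments contains a valid factor and so gives a valid estimating equation. With covariates, they propose a debiased machine learning estimator that is root-$n$ consistent when the nuisance functions are estimated faster than $n^{-1/4}$. For $s$-H\"older functions of $d$ covariates, this requires $s>d/2$.

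We find how far this requirement can be lowered, by any estimator, under the assumptions of Section 2. Those assumptions include conditional independence of the instruments, a covariate density bounded above and below, and relevance of specified interactions at every covariate value. Theorem 1 gives the threshold for every family of relevant interactions and every collection of candidate valid sets. It leaves open only the case in which $s$ equals the threshold.

If the product of all $K$ instruments is relevant, the threshold is $d/(2\gamma+2)$, and no family of interactions does better. A different phenomenon appears when only low-order interactions are known to be relevant. The two complications then reinforce each other, and ignorance of the valid set raises the smoothness that is needed. The increase is not found by counting the nuisance errors in the bias of an estimating equation. A direct effect large enough to cause the worst such bias can be detected, and it then reveals which instruments are invalid. The least favorable laws balance bias against detection at several scales at once. This leads to thresholds such as $(\sqrt{17}-3)d/8$.

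\section{Preliminaries}

\subsection{Data and notation}

We observe $n$ independent copies of $O=(Y,A,Z,X)$. Here $Y$ is the outcome, $A$ is the exposure, $Z\in\{0,1\}^K$ holds the candidate instruments and $X\in[0,1]^d$ holds the covariates. For $T\subseteq\{1,\dots,K\}$, let
\[
\mu_k(x)=E(Z_k\mid X=x),\qquad D_T=\prod_{k\in T}\{Z_k-\mu_k(X)\}.
\]
Fix $s>0$, put $u=s/d$, and let $r$ be the largest integer strictly below $s$. A function lies in the H\"older ball $C^s(L)$ if its partial derivatives of order $0,\dots,r$ are bounded by $L$, and those of order $r$ are $(s-r)$-H\"older with constant $L$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend on the model, but not on $n$ or on the law within the model.

\subsection{Causal model}

Let $\cA$ and $\cT$ be known nonempty collections of nonempty subsets of $\{1,\dots,K\}$. The members of $\cA$ are the candidate valid sets, and the members of $\cT$ are the relevant interactions. The statement that at least $\gamma$ instruments are valid corresponds to $\cA_\gamma=\{\alpha:|\alpha|=\gamma\}$. An analyst who knows the valid set $\alpha$ has $\cA=\{\alpha\}$. Fix $L\ge1$ and $0<\kappa\le8^{-K}$.

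\begin{assumption}
For some $\alpha\in\cA$, we have $E(Y-\beta A\mid Z,X)=g(Z,X)$, where $g(z,x)$ does not depend on $(z_k:k\in\alpha)$.
\end{assumption}

\begin{assumption}
The instruments $Z_1,\dots,Z_K$ are independent given $X$.
\end{assumption}

\begin{assumption}
For each $T\in\cT$, either $E(D_TA\mid X)\ge\kappa$ almost surely or $E(D_TA\mid X)\le-\kappa$ almost surely.
\end{assumption}

\begin{assumption}
We have $|Y|,|A|,|\beta|\le1$. The density of $X$ lies between $1/L$ and $L$. Each $\mu_k$ and each $g(z,\cdot)$ lies in $C^s(L)$.
\end{assumption}

With $\cA=\cA_\gamma$, Assumptions 1 and 2 form the covariate-adjusted union model of Sun et al.\ (2023). Assumption 3 is a uniform version of their relevance condition, extended to interactions of any order. No smoothness is required of the covariate density or of the exposure regression. Let $\cP$ be the set of pairs $(P,\beta)$ that satisfy Assumptions 1--4, where $P$ is the law of $O$.

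\begin{definition}
The effect is \emph{root-$n$ estimable} if some sequence of estimators $\widehat\beta$ satisfies
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{(P,\beta)\in\cP}P\bigl(n^{1/2}|\widehat\beta-\beta|>t\bigr)=0.
\]
\end{definition}

\begin{remark}
Every member of $\cP$ arises from a constant-effects causal model in which the instruments in $\alpha$ are valid: take $Y(a,z)=Y+\beta(a-A)+g(z,X)-g(Z,X)$. A lower bound over $\cP$ therefore applies to the causal model.
\end{remark}

\subsection{Prior work on rough nuisance functions}

The $n^{-1/4}$ condition comes from debiased machine learning (Chernozhukov et al., 2018). For functionals whose bias is a product of two errors, such as the expected conditional covariance, Robins et al.\ (2008, 2009) found the smaller threshold $d/4$. Newey and Robins (2018) reach that threshold by undersmoothing the nuisance estimates on separate subsamples, a device that we also use. Shen et al.\ (2020), Aronow and Lopatto (2026) and Dobriban et al.\ (2026) study variance estimation under random design, where close pairs of covariate values play a role similar to theirs here. Estimating equations whose bias has higher order are developed by Mackey et al.\ (2018), Jin et al.\ (2025) and Bonhomme et al.\ (2026). In these works the identifying restrictions are known to the analyst.

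Our estimator uses three further known ideas. Squared norms are estimated by projection-kernel $U$-statistics, as in Laurent (1996) and in nonparametric testing (Ingster and Suslina, 2003). Candidate valid sets are discarded by preliminary tests, as in Kang et al.\ (2022). Estimators built for pairs of models are combined into an estimator for their union, as in Cai and Low (2004). Our lower bound uses mixtures with random signs, as in Robins et al.\ (2009). To our knowledge, the cascade of scales, the rule for discarding a candidate and the resulting threshold are new.

\section{Root-$n$ estimation with invalid instruments and rough covariate effects}

\subsection{Framework}

We first motivate the definitions informally. About $n^2h^d$ pairs of observations have covariates within distance $h$. A function with random signs at a scale $h\le n^{-1/d}$ can therefore be detected once its amplitude exceeds
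\[
\tau(h)=(n^2h^d)^{-1/4}.
\]

\begin{example}
Let $K=8$, $\gamma=4$ and $u<1/4$, and let the interactions of order at most four be relevant. Suppose that $\alpha=\{1,2,3,4\}$ is valid. The analyst must also allow for $\alpha'=\{5,6,7,8\}$, and a natural choice of interaction is then $T=\{1,2,5,6\}$.

Let $\zeta_0$ and $\zeta_1$ oscillate with random signs at scales $h_0\le h_1\le n^{-1/d}$. Let $\mu_1$ contain the term $h_0^s\zeta_0$, let $\mu_2$ contain $h_1^s\zeta_1$, and let $g$ contain $h_0^s\zeta_0\zeta_1(2z_5-1)(2z_6-1)$. Averaging over the signs gives a spurious $T$-interaction of size $h_0^{2s}h_1^s$ in the outcome.

The choice $h_0=h_1=n^{-1/d}$ suggests the threshold $u=1/6$. But this direct effect can be detected, which rules out $\alpha'$. To stay hidden it needs $h_0^s\le\tau(h_0)$, that is, $h_0\le n^{-2/(d+4s)}$. The spurious interaction then has size at most $n^{-4u/(1+4u)-u}$, which equals $n^{-1/2}$ at $u=(\sqrt{17}-3)/8$.
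\end{example}

In general, a signal of amplitude $n^{-e}$ stays hidden at scales below $n^{-\max(1,2-4e)/d}$. Pairing it with one more propensity at that scale multiplies its amplitude by $n^{-u\max(1,2-4e)}$. Accordingly, define
\begin{equation}\label{eq:e}
e_0=\min\Bigl\{\frac14,\frac{2u}{1+4u}\Bigr\},\qquad e_{k+1}=e_k+u\max\{1,\,2-4e_k\}.
\end{equation}
A signal need not stay hidden if both candidate valid sets can produce it. To account for this, fix $\alpha,\alpha'\in\cA$, possibly equal. For $S\subseteq\alpha\cup\alpha'$, put
\[
j(S)=\min\{|S\setminus\alpha|,|S\setminus\alpha'|\},\qquad
v(S)=\min\bigl\{(|S|+1)u,\ e_{j(S)}+(|S|-2j(S))u\bigr\}.
\]
The exponent of an interaction $T$ for this pair is
\begin{equation}\label{eq:omega}
\omega(T;\alpha,\alpha')=\min\bigl\{e_{|T\cap\alpha|},\ e_{|T\cap\alpha'|},\ v\bigl(T\cap(\alpha\cup\alpha')\bigr)\bigr\}.
\end{equation}

\begin{definition}
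If $T$ meets both $\alpha$ and $\alpha'$, let $u(T;\alpha,\alpha')$ be the unique $u\in(0,1/4]$ at which $\omega(T;\alpha,\alpha')=1/2$. Otherwise let $u(T;\alpha,\alpha')=\infty$. The \emph{critical ratio} is
\[
u^*=\max_{\alpha,\alpha'\in\cA}\ \min_{T\in\cT}\ u(T;\alpha,\alpha').
\]
\end{definition}

Lemma 1 in the Supplementary Material shows that this is well defined.

\subsection{The smoothness threshold}

\begin{theorem}
Consider the model $\cP$ defined by Assumptions 1--4, for any $s>0$, $d\ge1$, $\cA$ and $\cT$.
\begin{enumerate}
\item[(i)] If $s>u^*d$, the effect is root-$n$ estimable.
\item[(ii)] If $s<u^*d$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{(P,\beta)\in\cP}P\bigl(|\widehat\beta-\beta|\ge n^{-1/2+c}\bigr)\ge\frac12 .
\]
This remains true if $X$ is known to be uniform and $A$ and $Y$ are binary.
\end{enumerate}
\end{theorem}

For $m\ge1$, let $u_m$ be the value of $u$ at which $e_m=1/2$.

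\begin{corollary}
Under Assumptions 1--4, the following hold.
\begin{enumerate}
\item[(a)] If $\cA=\cA_\gamma$ and $\cT=\{T\}$ with $|T|=K-\gamma+m$ and $1\le m\le\gamma$, then $u^*=1/(2m+2)$. For $\cA=\cA_\gamma$ and every $\cT$, we have $u^*\ge1/(2\gamma+2)$.
\item[(b)] Let $2\le q\le\gamma\le K/2$, and let $\cT$ consist of all nonempty sets of size at most $q$. If a valid set of size $\gamma$ is known, then $u^*=1/(2q+2)$. If $\cA=\cA_\gamma$, then $u^*=u_{\lfloor q/2\rfloor}\ge1/(2q)$.
\item[(c)] The ratio $(2q+2)u_{\lfloor q/2\rfloor}$ of the two thresholds in (b) tends to $1+\log2$ as $q\to\infty$.
\end{enumerate}
\end{corollary}

Part (a) concerns the interactions used by Sun et al.\ (2023). In part (b), none of those interactions need be relevant, because $q\le K-\gamma$. Table 1 gives some values.

\begin{table}[h]
\centering
\caption{The critical ratio $u^*$ in the setting of Corollary 1(b).}
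\medskip
\begin{tabular}{lcccc}
\toprule
 & $q=2$ & $q=4$ & $q=6$ & $q=8$\\
\midrule
Valid set known & $1/6$ & $1/10$ & $1/14$ & $1/18$\\
Valid set unknown & $1/4$ & $(\sqrt{17}-3)/8$ & $(\sqrt2-1)/4$ & $1/12$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{G-estimation via pairwise comparisons}

We now construct the estimator for Theorem 1(i). We may assume $u\ne1/4$, since otherwise we can lower $s$ slightly and enlarge $L$. For each unordered pair $\{\alpha,\alpha'\}$, including those with $\alpha=\alpha'$, choose $T\in\cT$ with $\omega(T;\alpha,\alpha')>1/2$. Write $T_0=T\cap(\alpha\cup\alpha')$ and $T_1=T\setminus T_0$.

\medskip
\noindent\emph{Step 1: form blocks.} Let $\nu$ be the dimension of the space of polynomials of degree at most $r$ in $d$ variables, and put $n_B=3\{1+(K+1)\nu\}$. Partition $[0,1]^d$ into cubes of side $H=1/\lfloor(n/(2n_B))^{1/d}\rfloor$. Within each cube, group the observations by order of index into blocks of size $n_B$, and drop any remainder. Split each block into three \emph{kits}. A kit consists of one \emph{lead} observation and $K+1$ \emph{helper sets} of $\nu$ observations each.

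Call a helper set \emph{well spread} if the Vandermonde determinant of its covariates, rescaled to the unit cube, exceeds a fixed positive constant in absolute value. Choose the constant so that this has positive probability for uniform points. Retain the blocks in which all helper sets are well spread, and let $N$ be their number.

\medskip
\noindent\emph{Step 2: compute an estimate for each pair.} In each kit, let $\widehat\mu_k$ be the polynomial of degree at most $r$ that interpolates $Z_k$ on the $k$th helper set. For a linear combination $R$ of $Y$ and $A$, put $R^\circ=R\prod_{k\in T_1}\{Z_k-\widehat\mu_k(X)\}$. Let $\widehat\rho$ be the polynomial of degree at most $r$ that interpolates $R^\circ$ on the last helper set. For nonempty $S\subseteq T_0$, evaluate
\[
\xi_S(R)=\{R^\circ-\widehat\rho(X)\}\prod_{k\in S}\{Z_k-\widehat\mu_k(X)\}
\]
at the lead observation. Let superscripts index the three kits, and let $\widehat E$ denote the average over retained blocks. Define
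\[
\widehat\beta_{\alpha\alpha'}=\widehat E\{\xi^{(1)}_{T_0}(Y)\}\big/\widehat E\{\xi^{(1)}_{T_0}(A)\}.
\]

\medskip
\noindent\emph{Step 3: compare the two candidates.} A \emph{scale} is a number $h\in\{H,H/2,H/4,\dots\}$, and its \emph{cells} are the dyadic subcubes of side $h$. Let $\mathcal V_{h,S}$ be the space of functions that are polynomials of degree at most $(K-|S|)r$ on each cell. Let $\mathcal K_{h,S}$ be the kernel of the orthogonal projection onto this space under Lebesgue measure. With $\widehat R=Y-\widehat\beta_{\alpha\alpha'}A$, compute
\[
J_{h,S}=\widehat E\bigl\{\xi_S^{(2)}(\widehat R)\,\xi_S^{(3)}(\widehat R)\,H^d\,\mathcal K_{h,S}(X^{(2)},X^{(3)})\bigr\},
\]
where $X^{(2)}$ and $X^{(3)}$ are the covariates of the leads. Say that a nonempty $S\subseteq T_0$ \emph{fails} if
\[
J_{h,S}>(\log n)^{2|S|}\{\tau(h)+n^{-v(S)}\}^2\quad\text{for some scale } h\ge n^{-2/d}.
\]
If any set fails, take a failing $S$ of smallest size. Discard whichever of $\alpha$ and $\alpha'$ has the larger intersection with $S$, and discard both in case of a tie.

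\medskip
\noindent\emph{Step 4: combine.} Let $\widehat\cA$ be the set of candidates that were never discarded. Choose $\widehat\alpha\in\widehat\cA$ to minimize $\max_{\alpha'\in\widehat\cA}|\widehat\beta_{\alpha\alpha'}-\widehat\beta_{\alpha\alpha}|$ over $\alpha$, and report $\widehat\beta=\widehat\beta_{\widehat\alpha\widehat\alpha}$. Any estimate that is undefined is set to zero.

\medskip
The procedure need not find the valid set. The proof shows that each invalid candidate is either discarded or too similar to the valid one to cause bias of order $n^{-1/2}$.

\section{Discussion}

The result has several limitations. We have not settled the case $s=u^*d$ or found the exact rate below the threshold. The estimator is designed to establish attainability: its constants grow quickly with $K$, and we do not claim that it is asymptotically normal. Conditional independence of the instruments is used throughout the proof of the upper bound. It would be useful to know how the threshold changes under linkage disequilibrium with a known dependence structure.

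\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aronow, P.~M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bonhomme, S., Jochmans, K., Newey, W.~K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Cai, T.~T. and Low, M.~G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics}, 32:552--576.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.

Dobriban, E., Mukherjee, R., Robins, J.~M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

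Guo, Z., Kang, H., Cai, T.~T., and Small, D.~S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{Journal of the Royal Statistical Society, Series B}, 80:793--815.

Guo, Z., Zheng, M., and B\"uhlmann, P. (2026). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. \emph{Journal of Machine Learning Research}, 27:1--67.

Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kang, H., Guo, Z., Liu, Z., and Small, D. (2024). Identification and inference with invalid instruments. arXiv:2407.19558.

Kang, H., Lee, Y., Cai, T.~T., and Small, D.~S. (2022). Two robust tools for inference about causal effects with invalid instruments. \emph{Biometrics}, 78:24--34.

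Kang, H., Zhang, A., Cai, T.~T., and Small, D.~S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{Journal of the American Statistical Association}, 111:132--144.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Annals of Statistics}, 24:659--681.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proceedings of the 35th International Conference on Machine Learning}.

Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.

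Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48:3589--3618.

Sun, B., Liu, Z., and Tchetgen Tchetgen, E.~J. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. \emph{Biometrika}, 110:953--971. arXiv:2110.10615.

Zhang, D., Yao, M., Liu, Z., and Sun, B. (2025). Constructive instrumental variable identification and inference with many weak interaction moments. arXiv:2504.13565.

\endgroup

\newpage
\begin{center}{\bf\Large Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Properties of the exponents}

\begin{lemma}
Fix $\alpha,\alpha'\in\cA$.
\begin{enumerate}
\item[(a)] For all $k$, we have $e_k+u\le e_{k+1}\le e_k+2u$ and $e_k\le1/4+ku$.
\item[(b)] If $S'\subseteq S\subseteq\alpha\cup\alpha'$, then $v(S)\le v(S')+|S\setminus S'|u$.
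\item[(c)] If $S\subseteq\alpha\cup\alpha'$ and $|S\cap\alpha|\ge|S\cap\alpha'|$, then $v(S)\le e_{|S\cap\alpha|}$.
\item[(d)] If $T$ meets both $\alpha$ and $\alpha'$, then $\omega(T;\alpha,\alpha')$ is continuous and strictly increasing in $u$, tends to $0$ as $u\to0$, and is at least $1/2$ at $u=1/4$. Otherwise $\omega(T;\alpha,\alpha')\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on the increments in (a) follow from \eqref{eq:e}. If $u\ge1/4$, then $e_k=1/4+ku$. If $u\le1/4$, the map $e\mapsto e+u\max(1,2-4e)$ is nondecreasing, and comparison with the orbit started at $1/4$ gives $e_k\le1/4+ku$.

For (b), remove one element from $S$. If $j(S)$ is unchanged, both terms in $v$ fall by $u$. If it drops from $j$ to $j-1$, the first term falls by $u$ and the second by $e_j-e_{j-1}-u\le u$.

In (c) we have $|S\cap\alpha|=|S|-j(S)$, so (a) gives $e_{|S\cap\alpha|}\ge e_{j(S)}+(|S|-2j(S))u$.

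For (d), the description in the first paragraph shows that $e_k$ is continuous and nondecreasing in $u$, and strictly increasing if $k\ge1$. Suppose that $T$ meets both sets, and put $S=T\cap(\alpha\cup\alpha')$. Then every term in \eqref{eq:omega} is strictly increasing and tends to $0$ with $u$. At $u=1/4$ we have $e_k=(k+1)/4$ and $v(S)=(|S|-j(S)+1)/4$, where $|S|-j(S)\ge1$. If $T$ misses one of the sets, then $\omega\le e_0\le1/4$.
\end{proof}

Hence $u>u^*$ means that every pair has some $T\in\cT$ with $\omega>1/2$. Likewise, $u<u^*$ means that some pair has $\omega<1/2$ for all $T\in\cT$.

\section*{Proof of Theorem 1(i)}

Throughout, $\alpha$ is a valid set as in Assumption 1, $\alpha'\in\cA$ is arbitrary, $T$ is the interaction chosen for this pair, and $R=Y-\beta A$. All probability statements are uniform over $\cP$. Note that $H^s\asymp n^{-u}$ and $\tau(h)\ge\tau(H)\asymp n^{-1/4}$.

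\subsection*{Reduction to conditional means}

Step 1 forms at least $n/(2n_B)$ blocks. Given the cube labels of the observations, the blocks are retained independently. By the density bounds, the retention probabilities are bounded away from zero. So $N\asymp n$ with probability tending to one, and we work on this event.

Let $\cG$ record the cube labels and which blocks are retained. Given $\cG$, all leads and helper sets in retained blocks are independent. Their laws depend only on the cube, and the law of $(Y,A,Z)$ given $X$ is unchanged. Let $Q$ be the average, over retained blocks, of the law of $X$ conditional on the block's cube.

On a well spread helper set, the Lagrange polynomials are uniformly bounded over the cube. Hence $\bar\mu_k(x)=E\{\widehat\mu_k(x)\mid\cG\}$ is a polynomial of degree at most $r$ on each cube, and Taylor's theorem gives $\bar\mu_k-\mu_k=O(H^s)$. It differs from a Taylor polynomial of $\mu_k$ by a polynomial that is $O(H^s)$ on a cube of side $H$, so all its derivatives are uniformly bounded. Put
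\[
\widetilde R=R\prod_{k\in T_1}\{Z_k-\bar\mu_k(X)\},\qquad\rho(x)=E(\widetilde R\mid X=x).
\]
The function $\rho$ is a fixed polynomial in the $\mu_k$, $\bar\mu_k$ and $g(z,\cdot)$. It is therefore $s$-H\"older on each cube, with a uniform constant. By independence of the helper sets, $\bar\rho(x)=E\{\widehat\rho(x)\mid\cG\}$ is the expected interpolant of $\rho$. So $\bar\rho$ is a polynomial of degree at most $r$ on each cube, and $\bar\rho-\rho=O(H^s)$.

The same independence shows that the mean of $\xi_S(R)$, given $\cG$ and the lead covariate $x$, is
\[
M_S(x)=E\Bigl[\{\widetilde R-\bar\rho(x)\}\prod_{k\in S}\{Z_k-\bar\mu_k(x)\}\Bigm|X=x\Bigr].
\]
Since $T_0$ is nonempty and $\widehat\rho$ is bounded, the corresponding mean of $\xi_{T_0}(A)$ is $E(D_TA\mid X=x)+O(H^s)$. All the summands are bounded. Assumption 3 and Chebyshev's inequality therefore give, with probability tending to one,
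\begin{equation}\label{eq:pair}
|\widehat\beta_{\alpha\alpha'}-\beta|\lesssim\Delta+\Bigl|\int M_{T_0}\,dQ\Bigr|,\qquad\Delta=O_p(n^{-1/2}).
\end{equation}
Here $\Delta$ is the maximum over $\alpha'$ of $|\widehat E\{\xi^{(1)}_{T_0}(R)\}-\int M_{T_0}\,dQ|$.

The regression $E(\widetilde R\mid Z,X)$ does not involve $Z_k$ for $k\in\alpha$. By Assumption 2, $M_{T_0}$ is thus a bounded multiple of $\prod_{k\in T\cap\alpha}(\mu_k-\bar\mu_k)$. Since $e_{|T\cap\alpha|}>1/2$, Lemma 1(a) gives $|T\cap\alpha|u>1/4$. Hence, with probability tending to one,
\begin{equation}\label{eq:pilot}
|\widehat\beta_{\alpha\alpha'}-\beta|\le n^{-1/4}.
\end{equation}

\subsection*{A multiscale inequality}

Let $\|F\|$ be the norm in $L^2(Q)$, and let $\|F\|_{h,S}$ be the norm of the $L^2(Q)$ projection of $F$ onto $\mathcal V_{h,S}$. This seminorm lies between $|\int F\,dQ|$ and $\|F\|$, and it does not decrease when $h$ is halved. For $\lambda\ge1$, call a nonempty $S\subseteq T_0$ \emph{$\lambda$-quiet} if
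\[
\|M_S\|_{h,S}\le\lambda\{\tau(h)+n^{-v(S)}\}\quad\text{for every scale }h.
\]
Put $a(S)=\min\{e_{|S\cap\alpha|},v(S)\}$.

\begin{lemma}
Let $S\subseteq T_0$ meet $\alpha$, and suppose that every nonempty proper subset of $S$ is $\lambda$-quiet. Then $|\int M_S\,dQ|\lesssim\lambda n^{-a(S)}$. If also $|S\cap\alpha|\ge|S\cap\alpha'|$, then $S$ is $O(\lambda)$-quiet.
\end{lemma}

\begin{proof}
\emph{A sum over scales.} For integers $k\ge0$ and $w\ge1$, we claim that
\begin{equation}\label{eq:sum}
\sum_hh^{sw}\min\{\tau(h),n^{-e_k}\}\lesssim n^{-e_{k+w}}.
\end{equation}
Take $w=1$ first. If $e_k\ge1/4$, the sum is $O(H^sn^{-e_k})=O(n^{-e_{k+1}})$. If $e_k<1/4$, then $s<d/4$. Put $h_*=n^{-(2-4e_k)/d}$, so that $\tau(h_*)=n^{-e_k}$. The summands decay geometrically on both sides of $h_*$, and the sum is $O(h_*^sn^{-e_k})=O(n^{-e_{k+1}})$. In particular,
\[
h^s\min\{\tau(h),n^{-e_k}\}\lesssim\min\{\tau(h),n^{-e_{k+1}}\}
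\]
at every scale. Applying this $w-1$ times and then summing proves \eqref{eq:sum}.

\smallskip
\emph{Recentering.} Put $\mu_k^H=\bar\mu_k$ and $\rho^H=\bar\rho$. For $h<H$, let $\mu_k^h$ and $\rho^h$ be the Taylor polynomials of degree $r$ of $\mu_k$ and $\rho$ at the centers of the cells of scale $h$. In all cases the approximation error is $O(h^s)$. For nonempty $S_1\subseteq S$, define
\[
C^h_{S_1}(x)=E\Bigl[\{\widetilde R-\rho^h(x)\}\prod_{k\in S_1}\{Z_k-\mu^h_k(x)\}\Bigm|X=x\Bigr].
\]
Then $C^H_{S_1}=M_{S_1}$. As $h\to0$, the function $C^h_{S_1}$ converges uniformly to $G_{S_1}(x)=E(D_{S_1}\widetilde R\mid X=x)$. This limit is $s$-H\"older on each cube, with a uniform constant. By Assumptions 1 and 2, it vanishes if $S_1$ meets $\alpha$.

Take two scales $h,h'$, and put $h_+=\max(h,h')$ and $h_-=\min(h,h')$. Write $Z_k-\mu_k^{h'}=(Z_k-\mu_k^h)+(\mu_k^h-\mu_k^{h'})$ and expand. This gives
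\begin{align*}
C^{h'}_{S_1}-C^h_{S_1}={}&\sum_{\emptyset\ne S_2\subsetneq S_1}C^h_{S_2}\prod_{k\in S_1\setminus S_2}(\mu_k^h-\mu_k^{h'})\\
&+(\rho-\rho^h)\prod_{k\in S_1}(\mu_k^h-\mu_k^{h'})+(\rho^h-\rho^{h'})\prod_{k\in S_1}(\mu_k-\mu_k^{h'}),
\end{align*}
where the last term uses Assumption 2. Multiplication by the product attached to $C^h_{S_2}$ maps $\mathcal V_{h_-,S_1}$ into $\mathcal V_{h_-,S_2}$. By duality,
\begin{equation}\label{eq:recenter}
\|C^{h'}_{S_1}-C^h_{S_1}\|_{h_-,S_1}\lesssim\sum_{\emptyset\ne S_2\subsetneq S_1}h_+^{s|S_1\setminus S_2|}\,\|C^h_{S_2}\|_{h_-,S_2}+h_+^{s(|S_1|+1)}.
\end{equation}
Apply \eqref{eq:recenter} with $(H,h)$ in place of $(h,h')$. Quietness, Lemma 1(b) and the bound $v(S_1)\le(|S_1|+1)u$ give
\begin{equation}\label{eq:first}
\|C^h_{S_1}\|_{h,S_1}\lesssim\lambda\{\tau(h)+n^{-v(S_1)}\}\qquad(\emptyset\ne S_1\subsetneq S).
\end{equation}

\smallskip
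\emph{Induction.} We show by induction on $|S_1|$ that
\begin{equation}\label{eq:second}
\sup_h\|C^h_{S_1}\|_{h,S_1}\lesssim\lambda n^{-a(S_1)}\qquad(\emptyset\ne S_1\subseteq S).
\end{equation}
For nonempty $S_2\subsetneq S_1$, the induction hypothesis and \eqref{eq:first} together give
\[
\|C^h_{S_2}\|_{h,S_2}\lesssim\lambda\bigl[\min\{\tau(h),n^{-e_{|S_2\cap\alpha|}}\}+n^{-v(S_2)}\bigr].
\]
Write $C^h_{S_1}-G_{S_1}=\sum_{h'<h}(C^{2h'}_{S_1}-C^{h'}_{S_1})$, and apply \eqref{eq:recenter} to each pair $(h',2h')$. By \eqref{eq:sum} and Lemma 1(b),
\begin{equation}\label{eq:tele}
\|C^h_{S_1}-G_{S_1}\|_{h,S_1}\lesssim\lambda\sum_{\emptyset\ne S_2\subsetneq S_1}n^{-e_{|S_2\cap\alpha|+|S_1\setminus S_2|}}+\lambda n^{-v(S_1)}\lesssim\lambda n^{-a(S_1)}.
\end{equation}
The last step uses $|S_2\cap\alpha|+|S_1\setminus S_2|\ge|S_1\cap\alpha|$. When $|S_1|=1$ the sum is empty, so no induction hypothesis is needed.

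If $S_1$ meets $\alpha$, then $G_{S_1}=0$ and \eqref{eq:second} follows. Otherwise $S_1\ne S$, so \eqref{eq:first} applies. Also $|S_1|<K$, so $G_{S_1}$ is within $O(h^s)$ of $\mathcal V_{h,S_1}$. Thus, at every scale,
\[
\|G_{S_1}\|\le\|G_{S_1}\|_{h,S_1}+O(h^s)\lesssim\lambda\{\tau(h)+h^s+n^{-a(S_1)}\}.
\]
At a scale $h\asymp\min\{H,n^{-2/(d+4s)}\}$ we have $\tau(h)+h^s\lesssim n^{-e_0}\le n^{-a(S_1)}$. Hence $\|G_{S_1}\|\lesssim\lambda n^{-a(S_1)}$, and \eqref{eq:tele} gives \eqref{eq:second}.

\smallskip
\emph{Conclusion.} The first assertion follows from \eqref{eq:second} with $S_1=S$ and $h=H$. For the second, apply \eqref{eq:recenter} with $S_1=S$ and $h'=H$, and use \eqref{eq:first}, \eqref{eq:second} and Lemma 1(b). This gives
\[
\|M_S\|_{h,S}\lesssim\lambda\{n^{-a(S)}+\tau(h)+n^{-v(S)}\}.
\]
If $|S\cap\alpha|\ge|S\cap\alpha'|$, then $a(S)=v(S)$ by Lemma 1(c).
\end{proof}

\subsection*{The comparisons}

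Condition on $\cG$ and on the first kits, and suppose that \eqref{eq:pilot} holds. The mean of $\xi_S(\widehat R)$ given the lead covariate is then a function $\widehat M_S=M_S+O(n^{-1/4})$.

Consider a block whose cube has conditional covariate density $p$, so that $L^{-2}\le H^dp\le L^2$. Its summand in $J_{h,S}$ has mean
\[
H^d\sup_{\phi\in\mathcal V_{h,S}}\frac{(\int p\widehat M_S\phi)^2}{\int\phi^2}\asymp\sup_{\phi\in\mathcal V_{h,S}}\frac{(\int p\widehat M_S\phi)^2}{\int p\phi^2},
\]
where the integrals are over the cube. Hence the mean of $J_{h,S}$ lies between two positive constant multiples of $\|\widehat M_S\|^2_{h,S}$.

The kernel is $O(h^{-d})$, and it vanishes unless the two leads share a cell, which has probability $O\{(h/H)^d\}$. So the variance of $J_{h,S}$ is $O\{N^{-1}(H/h)^d\}=O\{\tau(h)^4\}$. There are $O(\log n)$ statistics. By Chebyshev's inequality, with probability tending to one each is within $\tau(h)^2\log n$ of its mean.

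At scales $h<n^{-2/d}$ we have $\tau(h)>1$ and $\|M_S\|=O(1)$. On the event just described, and for large $n$, we therefore have two implications:
\begin{enumerate}
\item[(I)] A set $S$ that does not fail is $O\{(\log n)^{|S|}\}$-quiet.
\item[(II)] A set $S$ that is $O\{(\log n)^{|S|-1}\}$-quiet does not fail.
\end{enumerate}

Let $S$ be a failing set of smallest size in the comparison of $\alpha$ with $\alpha'$. By (I), its nonempty proper subsets are $O\{(\log n)^{|S|-1}\}$-quiet. If $|S\cap\alpha|\ge|S\cap\alpha'|$, then $S$ meets $\alpha$, and Lemma 2 and (II) show that $S$ does not fail. This is a contradiction. So $\alpha$ is never discarded.

If $\alpha'\in\widehat\cA$ as well, then no set failed in their comparison, because a failure discards at least one of the two. By (I) and Lemma 2 with $S=T_0$,
\[
\Bigl|\int M_{T_0}\,dQ\Bigr|\lesssim(\log n)^Kn^{-\omega(T;\alpha,\alpha')}=o(n^{-1/2}).
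\]
By \eqref{eq:pair}, the quantity $\Delta'=\max_{\alpha'\in\widehat\cA}|\widehat\beta_{\alpha\alpha'}-\beta|$ is $O_p(n^{-1/2})$. The criterion of Step 4 is at most $2\Delta'$ at $\alpha$, and hence also at $\widehat\alpha$. Since $\widehat\beta_{\widehat\alpha\alpha}=\widehat\beta_{\alpha\widehat\alpha}$, we conclude that
\[
|\widehat\beta-\beta|\le|\widehat\beta_{\widehat\alpha\widehat\alpha}-\widehat\beta_{\widehat\alpha\alpha}|+|\widehat\beta_{\alpha\widehat\alpha}-\beta|\le3\Delta'.
\]
This proves Theorem 1(i). \qed

\section*{Proof of Theorem 1(ii)}

Fix $\alpha,\alpha'\in\cA$ such that $\omega(T;\alpha,\alpha')<1/2$ for all $T\in\cT$. Let $\eta>0$ be small, and put $b=n^{-1/2+\eta/4}$ and $\kappa_1=4^{-K}$. We construct two priors on $\cP$, indexed by $\theta\in\{0,1\}$. Under the first, $\alpha$ is valid and $\beta=0$. Under the second, $\alpha'$ is valid and $\beta=b/\kappa_1$. Constants in this section may depend on $\eta$.

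\subsection*{The laws}

Let $X$ be uniform, let $A,Y\in\{-1,1\}$, and put $W_k=2Z_k-1$. For functions $f_1,\dots,f_K$ to be chosen, define
\[
\Psi_S=\prod_{k\in S}W_k\prod_{k\notin S}\{1+f_k(X)W_k\}.
\]
Given $X$, let $(W,A,Y)$ have the density
\begin{equation}\label{eq:density}
p^\theta=\Psi_\emptyset+\kappa_1A\sum_{T\in\cT}\Psi_T+Y\sum_{T\in\cT}F_T^\theta
\end{equation}
with respect to the uniform law on $\{-1,1\}^{K+2}$. Here each $F_T^\theta$ is a function of $(W,X)$. The $f_k$ and $F_T^\theta$ will tend to zero uniformly, so $1/3\le p^\theta\le2$ for large $n$.

Under \eqref{eq:density}, the instruments are conditionally independent with $\mu_k=(1+f_k)/2$. Averaging one coordinate at a time shows that the uniform mean of $D_T\Psi_S$ is $2^{-|T|}$ if $S=T$, and zero otherwise. So $E(D_TA\mid X)=2^{-|T|}\kappa_1\ge\kappa$ for $T\in\cT$. With $\beta=\theta b/\kappa_1$, we have
\begin{equation}\label{eq:g}
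E(Y-\beta A\mid Z,X)=\sum_{T\in\cT}(F_T^\theta-\theta b\Psi_T)/\Psi_\emptyset .
\end{equation}
The ratio $\Psi_S/\Psi_\emptyset=\prod_{k\in S}W_k/(1+f_kW_k)$ involves only the instruments in $S$.

\subsection*{The cascade}

Take a smooth function $\varphi$ supported in $(-1,1)^d$ with $\sum_{c\in\mathbb Z^d}\varphi(x-c)^2=1$. A \emph{field of width $h$} is a random function
\[
\zeta(x)=\sum_{c\in\mathbb Z^d}\sigma_c\,\varphi(x/h-c),
\]
where the $\sigma_c$ are independent uniform signs. It satisfies $E\zeta(x)=0$ and $E\zeta(x)^2=1$, and its derivatives of order $i$ are $O(h^{-i})$. Its values at points at least $2h$ apart, in the maximum norm, involve disjoint sets of signs.

Define
\[
x_l=\max(1,2-4e_l),\qquad h_l=n^{-(x_l+\eta)/d},\qquad \bar h=n^{-(1+\eta)/d}.
\]
Then $h_0\le h_1\le\dots\le\bar h$. When $u<1/4$, we have
\begin{equation}\label{eq:ex}
e_0=ux_0,\qquad e_l=e_0+u(x_0+\dots+x_{l-1}).
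\end{equation}

For each $T\in\cT$ we attach fields $\zeta_k$ to some of the indices $k\in T$. All fields are independent, and different $T$ use different fields. A field $\zeta_k$ of width $h$ has amplitude $\epsilon_k=h^s/\log n$. The function $f_k$ is the sum of the terms $\epsilon_k\zeta_k$ attached to $k$, so its prior law is the same for both values of $\theta$.

Fix $T$. For a set $U\subseteq T$ of indices that carry a field for $T$, put
\[
\Gamma(U)=b\,\Psi_{T\setminus U}\prod_{k\in U}\frac{\zeta_k(X)}{\epsilon_k}.
\]
At a single observation, averaging $(\zeta_k/\epsilon_k)(1+f_kW_k)$ over $\zeta_k$ gives $W_k$. Therefore
\begin{equation}\label{eq:average}
E_{\zeta_k}\Gamma(U)=\Gamma(U\setminus\{k\})\quad(k\in U),\qquad\Gamma(\emptyset)=b\Psi_T.
\end{equation}
To give a set of size $m$ a \emph{cascade} means to attach fields of widths $h_0,\dots,h_{m-1}$ to its members. Write $T_0=T\cap(\alpha\cup\alpha')$. There are two cases.

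\smallskip
\emph{Case 1: $e_m<1/2$ for $m=\min(|T\cap\alpha|,|T\cap\alpha'|)$.} If $|T\cap\alpha|=m$, give $T\cap\alpha$ a cascade and set
\[
F_T^0=\Gamma(T\cap\alpha),\qquad F_T^1=b\Psi_T.
\]
Otherwise give $T\cap\alpha'$ a cascade and set $F_T^0=0$ and $F_T^1=b\Psi_T-\Gamma(T\cap\alpha')$. When $m=0$, no fields are used and $F_T^0=F_T^1$.

\smallskip
\emph{Case 2: Case 1 does not hold, so that $v(T_0)<1/2$.} Put $m=0$ if $(|T_0|+1)u<1/2$, and $m=j(T_0)$ otherwise. Choose $U\subseteq T_0\setminus\alpha'$ and $U'\subseteq T_0\setminus\alpha$, each of size $m$, and give each a cascade. Attach a field of width $\bar h$ to every member of $T_*=T_0\setminus(U\cup U')$. Set
\[
F_T^0=\tfrac12\Gamma(U\cup T_*),\qquad F_T^1=b\Psi_T-\tfrac12\Gamma(U'\cup T_*).
\]

In both cases, $F_T^0$ is a function of $X$ times some $\Psi_S$ with $S\cap\alpha=\emptyset$. Likewise, $F_T^1-b\Psi_T$ is a function of $X$ times some $\Psi_S$ with $S\cap\alpha'=\emptyset$. By \eqref{eq:g}, Assumption 1 holds under each prior.

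It remains to check smoothness. The H\"older norms of the $f_k$ are $O(1/\log n)$. Fields are used only when $T$ meets both $\alpha$ and $\alpha'$. Then $u<1/4$ by Lemma 1(d), so \eqref{eq:ex} holds and $e_0\ge u$. In particular, $m\ge1$ in the second alternative of Case 2.

For a term $\Gamma$ that uses fields, let $\delta=b/\prod_k\epsilon_k$ be its coefficient, and let $h_{\min}$ be its smallest width. By \eqref{eq:ex},
\[
\delta/h_{\min}^s=n^{-1/2+\omega'+O(\eta)}(\log n)^{O(1)},
\]
where the constant in $O(\eta)$ depends only on $K$. The exponent $\omega'$ is $e_m$ in Case 1. In the two alternatives of Case 2 it is $(|T_0|+1)u$ and $e_m+(|T_0|-2m)u$, respectively. Thus $\omega'<1/2$ in every case, and we can fix $\eta$ so small that $\delta=o(h_{\min}^s)$ for all $T$. The H\"older norms of the functions \eqref{eq:g} then tend to zero, uniformly in the signs. So both priors are supported on $\cP$ for large $n$.

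\subsection*{The two mixtures are indistinguishable}

We replace $F_T^0$ by $F_T^1$ for one $T$ at a time. The intermediate expressions \eqref{eq:density} are also densities between $1/3$ and $2$. It suffices to show that each replacement changes the mixture law of the sample by $o(1)$ in total variation. We may assume that $T$ uses fields. Condition on all the covariates and on the fields of the other interactions, whose joint law does not change.

Join two observations if their covariates are less than $2\bar h$ apart, and call the connected components \emph{clusters}. The mixture likelihood factorizes over clusters. Fix an integer $n_0>1/\eta$. A union bound over trees on $n_0+1$ observations shows that some cluster has more than $n_0$ members with probability $O\{n(n\bar h^d)^{n_0}\}=o(1)$. We discard this event.

Let $\mathcal L^0$ and $\mathcal L^1$ be the mixture likelihoods of one cluster before and after the replacement. If the cluster is a single observation, then $\mathcal L^0=\mathcal L^1$ by \eqref{eq:average}. Otherwise, let $t$ be the smallest distance between two of its covariates. We claim that
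\begin{equation}\label{eq:claim}
|\mathcal L^0-\mathcal L^1|\lesssim b+\sum_{l=0}^{m-1}n^{-2e_l}\,1\{t<2h_l\}.
\end{equation}

Deleting the summand $b\Psi_T$ from $F_T^1$ changes $\mathcal L^1$ by $O(b)$. After this deletion, the density of observation $i$ has the form $B_i+Y_i\Gamma_i^\theta$. Here $B_i$ does not depend on $\theta$, and $\Gamma_i^\theta$ is zero or a constant multiple of a term $\Gamma$. Both $B_i$ and the factor $\Psi$ in $\Gamma_i^\theta$ are polynomials in the quantities $\epsilon_k\zeta_k(X_i)$, with bounded coefficients and degree at most one in each.

Expand the product over the cluster according to the set $I$ of observations that contribute the factor $Y_i\Gamma_i^\theta$. The term with $I=\emptyset$ does not depend on $\theta$. In any other term, a field $\zeta_k$ that occurs in the product defining $\Gamma^\theta$ enters through moments of the form
\[
E\Bigl\{\prod_{i\in I}\zeta_k(X_i)\prod_{i\in I'}\epsilon_k\zeta_k(X_i)\Bigr\},
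\]
where $I'$ is a subset of the cluster. The field is linear in its signs, which gives two rules. First, the moment vanishes unless $|I|+|I'|$ is even. Second, if $t$ is at least twice the width of $\zeta_k$, the moment vanishes unless $|I'|\ge|I|$. Indeed, the factors indexed by $I$ then contribute distinct signs, and each factor indexed by $I'$ can cancel only one of them.

If $|I|$ is odd, the first rule supplies a factor $\epsilon_k$ for every field in $\Gamma^\theta$. The term is therefore $O(\delta\prod_k\epsilon_k)=O(b)$. Now let $|I|\ge2$ be even, and put $h_{-1}=0$.
\begin{itemize}
\item Suppose that $2h_{l-1}\le t<2h_l$ for some $0\le l\le m-1$. The second rule applies to the fields of widths $h_0,\dots,h_{l-1}$. Since $\delta\le h_0^s$, the term is
\[
O\{(\delta h_0^s\cdots h_{l-1}^s)^2\}=O(n^{-2e_l})
\]
by \eqref{eq:ex}.
\item Suppose that $t\ge2h_{m-1}$ in Case 1. The second rule applies to all the fields, and the term is $O(b^2)$.
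\item Suppose that $t\ge2h_{m-1}$ in Case 2. The fields attached to $U\cup U'$ are independent across observations, so we may average them within each factor. By \eqref{eq:average}, this turns $\Gamma_i^\theta$ into $(-1)^\theta\Gamma(T_*)/2$, evaluated at observation $i$. The averaged $B_i$ is still free of $\theta$. Since $|I|$ is even, the terms for $\theta=0$ and $\theta=1$ are equal.
\end{itemize}
This proves \eqref{eq:claim}.

Both likelihoods are at least $3^{-n_0}$. The squared Hellinger distance for a cluster is therefore at most a constant times the square of the right side of \eqref{eq:claim}. Squared Hellinger distance is subadditive over independent clusters, and the expected number of pairs within distance $2h$ is $O(n^2h^d)$. Hence the expected sum over clusters is at most a constant times
\[
b^2n^2\bar h^d+\sum_{l=0}^{m-1}n^{-4e_l}n^2h_l^d\le n^{-\eta/2}+mn^{-\eta},
\]
where we used $x_l\ge2-4e_l$. This tends to zero, and so does the total variation distance between the two mixtures.

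The values of $\beta$ under the two priors differ by $b/\kappa_1\ge4b$. The events $|\widehat\beta|<b$ and $|\widehat\beta-b/\kappa_1|<b$ are disjoint. So every estimator errs by at least $b$, with probability at least $1/2-o(1)$, under one of the priors. This proves Theorem 1(ii) with $c=\eta/4$. \qed

\section*{Proof of Corollary 1}

Let $u\le1/4$, so that $e_k\ge(k+1)u$. For $T_0=T\cap(\alpha\cup\alpha')$ we have $|T_0|-j(T_0)=\max(|T\cap\alpha|,|T\cap\alpha'|)$. It follows that
\[
\omega(T;\alpha,\alpha')\ge\{\min(|T\cap\alpha|,|T\cap\alpha'|)+1\}u,
\]
with equality if $\alpha=\alpha'$. In (a), the smallest value of $|T\cap\alpha|$ over $\cA_\gamma$ is $m$, so $u^*=1/(2m+2)$. For any $\cT$, taking $\alpha=\alpha'$ and using $|T\cap\alpha|\le\gamma$ gives $u^*\ge1/(2\gamma+2)$. The same equality gives $u^*=1/(2q+2)$ in (b) when the valid set is known.

Now let $\cA=\cA_\gamma$ in (b), and put $m=\lfloor q/2\rfloor$. Since $\gamma\le K/2$, there are disjoint $\alpha,\alpha'\in\cA_\gamma$. Every $T\in\cT$ meets one of them in at most $m$ elements, so $\omega\le e_m$ for this pair. Hence $u^*\ge u_m$.

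Conversely, suppose that $e_m>1/2$, and take any pair $\alpha,\alpha'$. Since $2m\le q\le\gamma$, there is $T\subseteq\alpha\cup\alpha'$ of size $q$ that meets each set in at least $m$ elements. The sets $T\setminus\alpha$ and $T\setminus\alpha'$ are disjoint, so $j=j(T)\le m$. Lemma 1(a) gives
\[
e_j+(q-2j)u\ge e_j+2(m-j)u\ge e_m>1/2.
\]
It also gives $mu>1/4$, and hence $(q+1)u>1/2$. So $\omega(T;\alpha,\alpha')>1/2$, which proves $u^*=u_m$. The bound $e_m\le1/4+mu$ also gives $u_m\ge1/(4m)\ge1/(2q)$.

For (c), note that $u_m\le1/(2m+2)\to0$. Put $y_k=1-2e_k$. For $u<1/4$ we have $y_0=1/(1+4u)$ and
\[
y_{k+1}=\begin{cases}(1-4u)y_k,&y_k\ge1/2,\\ y_k-2u,&y_k<1/2.\end{cases}
\]
As $u\to0$, the sequence takes $(\log2)/(4u)+O(1)$ steps to fall below $1/2$. It takes another $1/(4u)+O(1)$ steps to reach zero. Hence $m=(1+\log2)/(4u_m)+O(1)$, which gives (c).

Finally, for $1/12\le u\le1/4$ we have $e_1=4u/(1+4u)\ge1/4$, so $e_m=4u/(1+4u)+(m-1)u$. Solving $e_m=1/2$ for $m=1,2,3,4$ gives the second row of Table 1. \qed

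\end{document}
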